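# The Price of Non-negativity in Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative contrastive learning (NCL) obtains sparse, readable features by forbidding negative outputs. We determine how much capacity this restriction costs in the worst case, for the population spectral loss and otherwise unrestricted encoders. Fix $\rho,\varepsilon\in(0,1)$, and assume only that the $k$-th eigenvalue of the augmentation graph is at least $\rho$. Then $k^{(1+\rho)/(2\rho)+o(1)}$ non-negative features recover a $1-\varepsilon$ fraction of the loss reduction of the best $k$ signed features, however large the data domain is. This exponent is optimal. We also find the optimal exponent when each sample may activate only $k^\sigma$ features, for every fixed $\sigma>0$ outside one boundary case. There is a phase transition at $\rho=1/3$. Above it, every such sparsity level is attainable at polynomial width. At or below it, no width suffices in the worst case if $\sigma<(1+\rho)/(4\rho)$. The method also applies to non-negative matrix factorization. For fixed $\kappa>1$ and every non-negative matrix with $\sigma_1\le\kappa\sigma_k$, inner dimension $k^{(\kappa+1)/2+o(1)}$ captures a $1-\varepsilon$ fraction of the energy of the rank-$k$ SVD, and this exponent is again optimal.

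## 1 Introduction

Interpretable representations are often expected to be less efficient than opaque ones. Wang et al. (2024) challenged this expectation with Non-negative Contrastive Learning (NCL), which constrains the outputs of a contrastive learning (CL) encoder to be non-negative. In their experiments, the features become sparse and semantically consistent with no loss of accuracy. Their theory supports this when the encoder has one coordinate for each latent class of the data. In that regime NCL and CL both fit the data exactly, so the constraint is free.

A representation is usually far too narrow for an exact fit. CL then keeps the leading eigenvectors of the augmentation graph, while NCL solves a non-negative matrix factorization (NMF) problem with no closed form. This leaves a basic question open: *how many non-negative features, and how many active ones per sample, does it take to do the work of $k$ signed features?*

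We answer this question for the population spectral loss. We assume only that the $k$-th eigenvalue is at least a fixed $\rho>0$, and we ask for a fixed fraction $1-\varepsilon$ of the loss reduction of CL. The contributions are the following.

- **The exact cost in width.** Width $k^{(1+\rho)/(2\rho)+o(1)}$ always suffices, independently of the number of samples or latent classes. Augmentation by random bit flips requires this width.
- **The exact cost of sparsity.** We determine the width exponent for encoders with $k^\sigma$ active features, $\sigma>0$, except in one boundary case. Arbitrarily small $\sigma$ is attainable on all such data if and only if $\rho>1/3$.
- **A sharp comparison of NMF and the SVD.** The width exponent carries over to all non-negative matrices with bounded $\sigma_1/\sigma_k$, and hence to multi-modal NCL.

## 2 Background on Contrastive Learning

A natural sample $\bar x$ is drawn from a distribution on a finite set. A positive pair $(x,x^+)$ consists of two independent draws from an augmentation distribution $\mathcal A(\cdot|\bar x)$ on a finite set $\mathcal X$ of size $N$. We write $\mathcal P(x,x^+)$ for the law of the pair and $\mathcal P(x)>0$ for its marginal. A negative sample $x^-\sim\mathcal P$ is independent of $x$. The spectral loss of an encoder $f$ is (HaoChen et al., 2021)

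$$\mathcal L(f)=-2\,\mathbb E\, f(x)^\top f(x^+)+\mathbb E\,\big(f(x)^\top f(x^-)\big)^2 .$$

**Notation.** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. Non-negativity is entrywise. We write $Z_x$ for row $x$ of $Z$, and $|\cdot|$ for the Euclidean norm of a vector.

**Matrix formulation.** Let $A_{xy}=\mathcal P(x,y)/\sqrt{\mathcal P(x)\mathcal P(y)}$, and define

$$\operatorname{gain}_A(G)=2\langle A,G\rangle-\|G\|^2=\|A\|^2-\|A-G\|^2 .$$

If $F_x=\sqrt{\mathcal P(x)}f(x)^\top$, then $\mathcal L(f)=-\operatorname{gain}_A(FF^\top)$. The matrix $A$ is *completely positive*: it is a sum of matrices $aa^\top$ with $a\ge0$, one for each natural sample. Its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_N\ge0$. By the Eckart–Young theorem, the best loss of $k$ signed features is

$$\mathcal L_{\rm CL}(k)=-\sum_{i\le k}\lambda_i^2 .$$

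NCL minimizes the same loss subject to $f\ge0$, which is symmetric NMF of $A$ (Wang et al., 2024).

### 2.1 Limitations of Exact Factorization

The guarantees of Wang et al. (2024) need a width at which $A=FF^\top$ has a non-negative solution. This width is at least the rank of $A$, which can be $N$.

An elementary way to remove $N$ is to group samples by the direction of their $k$-dimensional spectral embedding. Covering the sphere in this way takes exponentially many features in $k$. We know of no earlier polynomial bound under the eigenvalue assumption alone.

## 3 The Price of Non-negativity

Call an encoder *$s$-sparse* if $f(x)$ has at most $s$ non-zero coordinates for every $x$. The zero encoder has loss $0$, so $-\mathcal L(f)$ is the loss reduction achieved by $f$.

**Definition 1 (Matching).** An encoder $f$ *$\varepsilon$-matches* CL of width $k$ if $\mathcal L(f)\le(1-\varepsilon)\mathcal L_{\rm CL}(k)$.

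For $\rho\in(0,1)$, the results involve the two numbers

$$\theta=\frac{1-\rho}{1+\rho},\qquad w=\frac1{1-\theta}=\frac{1+\rho}{2\rho}.$$

**Where the cost comes from.** A heuristic calculation explains them. Suppose that the two views are $\rho$-correlated Gaussian vectors in high dimension. Take $K$ threshold features, each active with probability $p$. A feature that is active on one view stays active on the other with probability about $p^\theta$. After optimal scaling, the gain is about

$$\frac{Kp^{2\theta}}{1+Kp^2}.$$

The term $Kp^2$ comes from chance co-activations on unrelated samples, which non-negative features cannot cancel. The best choice is $p\approx K^{-1/2}$. It gives $\sqrt K$ active features and gain $K^{1-\theta}$. The next section shows that, at the level of exponents, no data distribution is worse than this example.

## 4 Theoretical Guarantees on Width and Sparsity

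### 4.1 Assumption

**Assumption 1 (Persistence under augmentation).** $\lambda_k\ge\rho$.

**Remark.** The assumption says that each of the $k$ eigenfunctions used by CL keeps correlation at least $\rho$ across a positive pair. The rest of the spectrum is arbitrary. We need no eigengap, cluster structure or anchor samples. Some such assumption is necessary for a polynomial bound, as Section 4.3 shows.

### 4.2 A Guarantee for Every Augmentation

**Theorem 1.** For all $\rho,\varepsilon,\eta\in(0,1)$ there is a constant $C=C(\rho,\varepsilon,\eta)$ with the following property. Suppose that Assumption 1 holds and that the positive integers $K,s$ satisfy

$$K^\eta\le s\le\sqrt K,\qquad K^{1-\eta}\Big(\frac sK\Big)^{2\theta}\ge Ck .$$

Then some $s$-sparse non-negative encoder of width $K$ $\varepsilon$-matches CL of width $k$.

In particular, every global minimizer of NCL at such a width $\varepsilon$-matches CL.

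The proof, in Appendix B, tries to write the spectral embedding as a sparse code over a dictionary of $O(k)$ vectors. There are three outcomes.

1. The attempt succeeds. We convert the code into $O(k)$ non-negative, nearly orthonormal functions, which lose only an $\varepsilon$ fraction of the gain.
2. The residual contains clusters that stay distinguishable after several augmentation steps. Smoothed indicators of these clusters have gain at least $k$.
3. The residual is spread over many directions. We show that it still has correlation almost $\rho$ across positive pairs, so random threshold features have gain at least $k$.

Keeping almost the full correlation $\rho$ in the third outcome is what gives the sharp exponent.

### 4.3 A Matching Lower Bound

In the *bit-flip model*, $\bar x$ is uniform on $\{\pm1\}^{k-1}$, and augmentation flips each bit independently with probability $(1-\sqrt\rho)/2$. The eigenvalues of $A$ are $\rho^{|I|}$ for $I\subseteq[k-1]$. Hence, for $k\ge2$,

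$$\lambda_k=\rho,\qquad-\mathcal L_{\rm CL}(k)=1+(k-1)\rho^2 .$$

**Theorem 2.** In the bit-flip model, let $f$ be a non-negative encoder of width $K$ with at most $s$ active features on average. Then $-\mathcal L(f)\le K^{1-\theta}$. Moreover,

$$-\mathcal L(f)\le\begin{cases}K(s/K)^{2\theta},&\rho\ge1/3,\\ s^{2(1-\theta)},&\rho\le1/3.\end{cases}$$

For $k\ge6$ we may take $\rho=2/\sqrt{k-1}$. Then $\tfrac12$-matching needs width $e^{\Omega(\sqrt k)}$, so Assumption 1 cannot be dropped.

### 4.4 Sharp Exponents

Fix $\rho,\varepsilon\in(0,1)$. Let $K^*(k,s)$ be the least width at which every model satisfying Assumption 1 has an $s$-sparse non-negative encoder that $\varepsilon$-matches CL of width $k$. If there is no such width, set $K^*(k,s)=\infty$.

**Theorem 3.** Fix $\rho,\varepsilon\in(0,1)$ and $\sigma>0$, and let $k\to\infty$.

1. $K^*(k,\infty)=k^{w+o(1)}$. The same holds for $K^*(k,k^\sigma)$ if $\sigma>w/2$.
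2. If $\rho>1/3$ and $\sigma\le w/2$, then
$$K^*(k,k^\sigma)=k^{\frac{1+\rho-2\sigma(1-\rho)}{3\rho-1}+o(1)} .$$
3. If $\rho\le1/3$ and $\sigma<w/2$, then $K^*(k,k^\sigma)=\infty$ for all large $k$.

Only the boundary case $\sigma=w/2$ with $\rho\le1/3$ is left undecided.

**Examples.** We omit $k^{o(1)}$ factors. At $\rho=1/2$, the worst-case width is $k^{3/2}$, with $k^{3/4}$ active features. Reducing the activity to $k^\sigma$ raises the width to $k^{3-2\sigma}$. At $\rho=1/4$, the worst-case width is $k^{5/2}$, and $k^{5/4}$ features must be active at any width. A sample then activates more features than the entire CL representation contains.

## 5 Extension to General Non-negative Matrices

Multi-modal NCL is asymmetric NMF of a normalized co-occurrence matrix (Wang et al., 2024, Appendix C). The width exponent holds for this problem too. Let $\sigma_i(M)$ be the singular values of $M$, and let $M_k$ be its rank-$k$ truncated SVD.

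**Theorem 4.** For all $\kappa>1$ and $\varepsilon,\eta\in(0,1)$ there is $C=C(\kappa,\varepsilon,\eta)$ with the following property. Let $M$ be a non-negative matrix of any size with $0<\sigma_1(M)\le\kappa\,\sigma_k(M)$. Then there are $W,H\ge0$ of inner dimension at most $Ck^{(\kappa+1)/2+\eta}$ such that

$$\|M-WH\|^2\le\|M-M_k\|^2+\varepsilon\|M_k\|^2 .$$

Conversely, for every $k\ge2$, some such $M$ requires inner dimension at least $\big((1-\varepsilon)k/\kappa^2\big)^{(\kappa+1)/2}$.

For fixed $\kappa,\varepsilon,\eta$, the proof gives a randomized algorithm that finds $W,H$ from $M$ and its SVD in expected polynomial time, in exact real arithmetic.

## 6 Conclusion

When the eigenvalues used by CL are bounded below, non-negativity has a polynomial cost that does not depend on the size of the data domain. We determined its worst-case exponent and its trade-off with sparsity.

The results concern the attainable population value of the spectral loss. They do not address InfoNCE, gradient training or downstream accuracy. The constants in Theorems 1 and 4 are very large, so these theorems identify growth rates and do not prescribe practical widths. It remains open whether $s\ge K^\eta$ in Theorem 1 can be replaced by a constant lower bound.

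## Appendix A. Related Work

The closest work is Wang et al. (2024), who introduced NCL and analyzed it in the exactly factorizable case, building on HaoChen et al. (2021). Later work studies its robustness (Zhang et al., 2024), gated variants (Cui et al., 2026) and very sparse embeddings (Guo et al., 2026).

**Relationship to NMF.** Approximation algorithms for NMF and its variants usually compete with the best factorization of the same constrained type (Arora et al., 2012; Charikar and Hu, 2021). Theorem 4 competes with the SVD and determines the extra width this requires. The comparison of inner dimension with the non-negative nuclear norm in our lower bounds is due to Fawzi and Parrilo (2012).

**Relationship to graph partitioning.** Higher-order Cheeger inequalities turn eigenvalues near $1$ into disjoint sets of small expansion, and noise graphs are their standard tight examples (Louis et al., 2012; Lee et al., 2014). We treat every fixed $\rho$ and recover almost all of the spectral energy. Disjoint features cannot do this: for $\rho\le1/3$, Theorem 2 bounds their gain by $1$ at every width.

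**Origins of the techniques.** Gaussian threshold rounding goes back to Karger et al. (1998). The exponent $\theta$ appears in the rounding and hardness of unique games (Charikar et al., 2006; Khot et al., 2007). The sampling arguments are those of Maurey (Pisier, 1981) and Drineas et al. (2006). The iteration in Proposition 1 is an energy argument in the style of Frieze and Kannan (1999). Choosing a time at which a random walk spreads slowly follows Arora et al. (2010). To our knowledge, the trichotomy of Proposition 1 and the orthogonalization of Lemma 4 are new.

## Appendix B. Proofs

### B.1 Sampling and Rounding

In B.1 and B.2, $A$ is any symmetric non-negative $N\times N$ matrix with $\|A\|_{\rm op}\le1$. Let $\mathcal F(K,s)$ be the set of non-negative matrices with $N$ rows, at most $K$ columns, and at most $s$ non-zero entries per row.

We use the following rescaling repeatedly. If a random matrix $X$ satisfies $\mathbb E\langle A,X\rangle\ge u>0$ and $\mathbb E\|X\|^2\le v$, then

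$$\mathbb E\operatorname{gain}_A\big((u/v)X\big)\ge u^2/v.\tag{1}$$

**Lemma 1 (Sparsification).** Let $G\ne0$ be completely positive with trace $T$, and let $m,s$ be positive integers. Suppose that

$$u:=\langle A,G\rangle-2\sqrt{T(T+m\|G\|_{\rm op})/s}>0 .$$

Then some $F\in\mathcal F(m,s)$ has $\operatorname{gain}_A(FF^\top)\ge u^2/(\|G\|^2+T^2/m)$.

*Proof.* Write $G=\sum_cb_cb_c^\top$ with non-zero $b_c\ge0$. Let $\xi=b_c/|b_c|$ with probability $|b_c|^2/T$. Let the columns of $\hat F$ be $m$ independent copies of $\sqrt{T/m}\,\xi$. Then

$$\|\hat F\|^2=T,\qquad\mathbb E\hat F\hat F^\top=G,\qquad\mathbb E\|\hat F\hat F^\top\|^2\le\|G\|^2+T^2/m .$$

Since $\mathbb E\xi=\sum_c|b_c|b_c/T$, we have $|\mathbb E\xi|^2\le\|G\|_{\rm op}/T$. Therefore $\mathbb E|\hat F\mathbf 1|^2\le T+m\|G\|_{\rm op}$.

Form $F$ by keeping the $s$ largest entries of each row. A removed entry is at most $1/s$ times its row sum, so $\|\hat F-F\|^2\le|\hat F\mathbf 1|^2/s$. Also,

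$$\langle A,\hat F\hat F^\top-FF^\top\rangle=\langle\hat F-F,A(\hat F+F)\rangle\le2\sqrt T\,\|\hat F-F\| .$$

Hence $\mathbb E\langle A,FF^\top\rangle\ge u$. Non-negativity gives $\|FF^\top\|\le\|\hat F\hat F^\top\|$. Now apply (1). ∎

For non-zero rows of a matrix $Z$, let $\cos(x,y)$ be the cosine of the angle between $Z_x$ and $Z_y$. Zero rows are ignored.

**Lemma 2 (Rounding).** Let $0<t<\rho/3$, let $K$ be sufficiently large in terms of $\rho$ and $t$, and let $1\le s\le\sqrt K$ be an integer. Put $p=s/(4K)$. Suppose that $Z\ne0$ satisfies

$$\langle Z,AZ\rangle\ge(\rho-2t)\|Z\|^2,\qquad\sum_{\cos(x,y)>t}|Z_x|^2|Z_y|^2\le\frac2K\|Z\|^4 .$$

Then there is a random $F\in\mathcal F(K,s)$ with $\mathbb E\operatorname{gain}_A(FF^\top)\ge t^2Kp^{2\theta+18t}/48$.

*Proof.* Normalize $\|Z\|=1$ and put $\tau=\sqrt{2\log(1/p)}$. Let $J(c)$ be the probability that two standard normal variables with correlation $c$ both exceed $\tau$. Their half-sum and half-difference are independent, with variances $(1+c)/2$ and $(1-c)/2$. We have

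$$J(c)\le p\ \text{ for all }c,\qquad J(c)\le p^{2-2t}\ \text{ for }c\le t,\qquad J(c)\ge p^{1+\theta+7t}\ \text{ for }c\ge\rho-3t .$$

The first bound is the Gaussian tail bound. The second is the same bound for the half-sum, which gives $p^{2/(1+t)}$.

For the third, require the half-sum to exceed $\tau+1$ and the half-difference to lie in $[-1,1]$. This has probability at least $p^{2/(1+\rho-3t)+o(1)}$ as $p\to0$, uniformly in $c\ge\rho-3t$. The bound follows because $2/(1+\rho-3t)\le1+\theta+6t$ and $p\le K^{-1/2}$.

Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_K$, and set

$$\hat F_{xj}=|Z_x|\,\mathbf 1\big[\langle\gamma_j,Z_x\rangle>\tau|Z_x|\big].$$

Form $F$ by erasing each row with more than $s$ non-zero entries.

*Positive pairs.* By Markov's inequality, a given row has at least $s$ non-zero entries outside column $j$ with probability at most $Kp/s=1/4$. This event is independent of $\gamma_j$. Hence $F_{xj}F_{yj}\ne0$ with probability at least $J(\cos(x,y))/2$.

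The weights $A_{xy}|Z_x||Z_y|$ are non-negative and sum to at most $1$. The weighted sum of the cosines is at least $\rho-2t$. So the pairs with $\cos(x,y)\ge\rho-3t$ have total weight at least $t$, and

$$\mathbb E\langle A,FF^\top\rangle\ge\tfrac12tKp^{1+\theta+7t}.$$

*Negative pairs.* Writing $J_{xy}=J(\cos(x,y))$,

$$\mathbb E\|FF^\top\|^2\le\sum_{x,y}|Z_x|^2|Z_y|^2\big(K^2J_{xy}^2+KJ_{xy}\big).$$

The pairs with $\cos(x,y)\le t$ contribute at most $2Kp^{2-4t}$, since $Kp^2\le1$. The other pairs contribute at most $2Kp^2+2p\le10Kp^2$, since $Kp\ge1/4$. The total is at most $12Kp^{2-4t}$. Rescale by (1). ∎

### B.2 A Trichotomy for Spectral Embeddings

**Definition 2 (Dictionary codes).** Let $\mathcal S(C)$ be the set of matrices $S=WD$, where $D$ has at most $Ck$ rows, each a unit vector in $\mathbb R^k$, and $\sum_x\|W_x\|_1^2\le C^2k$. The rows of $D$ are called *atoms*.

The triangle inequality gives three closure properties.

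- $\mathcal S(C)+\alpha\,\mathcal S(C)\subseteq\mathcal S(2C)$ for $|\alpha|\le1$.
- $\mathcal S(C)$ is closed under negation and under deletion of rows.
- $\mathcal S(C)$ is closed under left multiplication by $(I-A)/2$. Indeed, the entries of this matrix are bounded in absolute value by those of the contraction $(I+A)/2$.

**Lemma 3 (Compression).** Let $B\ge0$ satisfy $\|B\|_{\rm op}\le1$ and $\|B\|^2\le8k$. Let $Y\in\mathbb R^{N\times k}$ satisfy $0<\|Y\|^2\le k$. For every $\delta\in(0,1)$, some $\Delta\in\mathcal S(33/\delta^2)$ has $\|\Delta-BY\|\le\delta\sqrt k$.

*Proof.* Put $m=\lceil32k/\delta^2\rceil$. Draw $y_1,\dots,y_m$ independently from $\pi_y=|Y_y|^2/\|Y\|^2$. Let $\Delta=WD$, where

$$D_l=\frac{Y_{y_l}}{|Y_{y_l}|},\qquad W_{xl}=\frac{B_{xy_l}|Y_{y_l}|}{m\,\pi_{y_l}} .$$

Both $\Delta_x$ and $\|W_x\|_1$ are averages of $m$ independent terms. Their means are $(BY)_x$ and $\sum_yB_{xy}|Y_y|$, and each term has second moment at most $|B_x|^2\|Y\|^2$. Therefore

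$$\mathbb E\|\Delta-BY\|^2\le\frac{8k^2}m\le\frac{\delta^2k}4,\qquad\mathbb E\sum_x\|W_x\|_1^2\le k+\frac{8k^2}m\le2k .$$

With probability at least $1/2$, neither quantity exceeds four times its bound. ∎

**Proposition 1.** Fix $\rho,\eta,\varepsilon_1\in(0,1)$ and an integer $r\ge1$. There are constants $C_1,C_2\ge1$, depending only on these parameters, with the following property. Let the columns of $V\in\mathbb R^{N\times k}$ be orthonormal eigenvectors of $A$ with eigenvalues at least $\rho$. Let the integers $K,s$ satisfy $1\le s\le\sqrt K$ and $K^{1-\eta}(s/K)^{2\theta}\ge C_2k$. Then at least one of the following holds.

- **(a)** $\|V-S\|\le\varepsilon_1\sqrt k$ for some $S\in\mathcal S(C_1)$.
- **(b)** $\|A^r\Psi\|^2\ge8k$ for some $\Psi\ge0$ with at most $K$ columns, which are orthonormal.
- **(c)** $\operatorname{gain}_A(FF^\top)\ge2k$ for some $F\in\mathcal F(K,s)$.

*Proof.* Put $t=\min(\rho/4,\eta/18)$ and $c_0=(\rho/2)^{2r}/2$. Let $q(\lambda)=((1-\lambda)/2)^n$. Choose first $n$ large and then $\delta\in(0,1)$ small, so that

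$$\frac{q(\rho)+\delta}{q(\rho-t/2)}\le\frac{tc_0\varepsilon_1^2}4,\qquad\delta\le\frac{t^4c_0\varepsilon_1^2}8.\tag{2}$$

Assume that (b) and (c) fail.

*Claim.* Let $S\in\mathcal S(C)$ with $C\ge33/\delta^2$. Suppose that $R=V-S$ satisfies $\varepsilon_1^2k<\|R\|^2\le k$. Then some $\Delta\in\mathcal S(C)$ has $\|\Delta\|\le2\sqrt k$ and $\langle R,\Delta\rangle\ge\delta k$.

The claim implies (a). Start from $S=0$, and repeatedly replace $S$ by $S+\delta\Delta/4$. Each update lowers $\|R\|^2$ by at least $\delta^2k/4$ and at most doubles $C$. There are at most $4/\delta^2$ updates, so (a) holds with $C_1=2^{4/\delta^2}\cdot33/\delta^2$.

We prove the claim in three steps.

**Step 1: the residual keeps its correlation.** The matrix $-q(A)S$ lies in $\mathcal S(C)$ and has norm at most $\|S\|\le2\sqrt k$. If its inner product with $R$ is at least $\delta k$, we are done. Otherwise,

$$\langle R,q(A)R\rangle=\langle R,q(A)V\rangle-\langle R,q(A)S\rangle\le(q(\rho)+\delta)k .$$

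Let $R_{\rm low}$ be the projection of $R$ onto the eigenspaces with eigenvalue below $\rho-t/2$. The polynomial $q$ is non-negative and decreasing on $[-1,1]$. So (2) gives $\|R_{\rm low}\|^2\le(tc_0/4)\|R\|^2$.

Set $Z=A^rR$. At least half of $\|R\|^2$ lies on eigenvalues above $\rho/2$, so

$$c_0\|R\|^2\le\|Z\|^2\le k .$$

Moreover, $\|Z_{\rm low}\|^2\le\|R_{\rm low}\|^2\le(t/4)\|Z\|^2$. Hence

$$\langle Z,AZ\rangle\ge(\rho-t/2)\|Z\|^2-2\|Z_{\rm low}\|^2\ge(\rho-t)\|Z\|^2 .$$

**Step 2: the residual contains clusters.** Give each point $x$ with $Z_x\ne0$ the weight $|Z_x|^2$. Form disjoint cells greedily, as follows. Suppose that, for some unassigned $x$, the unassigned points $y$ with $\cos(x,y)>t$ have total weight at least $\|Z\|^2/K$. Make these points a cell with center $x$, and repeat. The process stops with at most $K$ cells.

Suppose that the cells have total weight at most $t^2\|Z\|^2/4$. Let $Z'$ be $Z$ with the assigned rows set to zero. Then

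$$\langle Z',AZ'\rangle\ge\langle Z,AZ\rangle-2\|Z-Z'\|\|Z\|\ge(\rho-2t)\|Z'\|^2 .$$

Since $\|Z'\|^2\ge\|Z\|^2/2$, the stopping rule gives the second hypothesis of Lemma 2 for $Z'$. We also have $K\ge C_2$, so the lemma applies when $C_2$ is large. Using $18t\le\eta$, it yields expected gain at least

$$\frac{t^2}{48}K\Big(\frac s{4K}\Big)^{2\theta+18t}\ge\frac{t^2}{48\cdot64}K^{1-\eta}\Big(\frac sK\Big)^{2\theta}\ge4k$$

for large $C_2$. This contradicts the failure of (c). So the cells have total weight greater than $t^2\|Z\|^2/4$.

**Step 3: the clusters give new atoms.** Let $\omega_j$ be the weight of cell $j$. Define $\Psi_{xj}=|Z_x|/\sqrt{\omega_j}$ for $x$ in cell $j$, and $\Psi_{xj}=0$ otherwise. The columns of $\Psi$ are non-negative and orthonormal.

Row $j$ of $\Psi^\top Z$ has inner product at least $t\sqrt{\omega_j}$ with the unit direction of the center of cell $j$. By (2),

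$$\|\Psi^\top Z\|^2\ge t^4\|Z\|^2/4\ge t^4c_0\varepsilon_1^2k/4\ge2\delta k .$$

Put $Y=\Psi\Psi^\top Z$ and $B=A^r\Psi\Psi^\top$. Then

$$\langle R,BY\rangle=\langle Z,Y\rangle=\|\Psi^\top Z\|^2\ge2\delta k .$$

Since (b) fails, $\|B\|^2=\|A^r\Psi\|^2<8k$. Lemma 3 gives $\Delta\in\mathcal S(C)$ within $\delta\sqrt k$ of $BY$. It satisfies $\|\Delta\|\le2\sqrt k$ and $\langle R,\Delta\rangle\ge\delta k$. ∎

### B.3 From Dictionary Codes to Non-negative Features

A sample may use several atoms, and the number of distinct combinations can be far larger than $k$. The next lemma merges atoms that often occur together and keeps the others separate.

**Lemma 4 (Orthogonalization).** For all $C\ge1$ and $\varepsilon_1\in(0,1)$ there are $h,C'\ge1$ with the following property. For every $S\in\mathcal S(C)$ there is $\Psi\ge0$ with at most $C'k$ columns such that

$$\|\Psi\|_{\rm op}^2\le h,\qquad\|\Psi^\top\Psi-I\|\le\frac{\varepsilon_1\sqrt k}{2h},\qquad\|S-\Pi S\|\le\varepsilon_1\sqrt k,\tag{3}$$

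where $\Pi$ is the orthogonal projection onto the column space of $\Psi$.

*Proof.* Write $S=WD$ and $\ell_x=\|W_x\|_1$. Give $x$ the weight $\ell_x^2$, and write $\omega(\cdot)$ for the weight of a set. The total weight is at most $C^2k$. Points of weight zero are ignored.

**Step 1: use $h$ atoms per point.** Add the negatives of the atoms to the dictionary. Then $S_x/\ell_x$ is a convex combination of at most $2Ck$ atoms. Draw $h=\lceil8C^2/\varepsilon_1^2\rceil$ atoms independently from this combination, and let $S'_x$ be $\ell_x$ times their average.

We have $|S'_x|\le\ell_x$ and $\mathbb E\|S-S'\|^2\le C^2k/h$. So $\|S-S'\|\le\varepsilon_1\sqrt k/2$ with probability at least $1/2$. Fix such a draw.

At most $C^2k$ points have weight at least $1$. Give each of them its own standard basis vector as a column of $\Psi$. The remaining steps concern only the other points.

**Step 2: form items of bounded weight.** For each position in $[h]$ and each atom, take the points that drew this atom in this position. Split them into groups of weight at most $2$, with at most one group of weight below $1$. Call these labelled groups *items*.

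There are at most $2hCk+hC^2k\le3hC^2k$ items, and each point lies in exactly $h$ of them. If $d_i$ is the atom of item $i$, then

$$S'_x=\frac{\ell_x}h\sum_{i\ni x}d_i .$$

For distinct items, let $\omega_{ij}=\omega(i\cap j)$. Then $\sum_{j\ne i}\omega_{ij}\le2h$.

**Step 3: separate frequent and rare overlaps.** Put

$$\zeta=\frac{\varepsilon_1}{2h},\qquad\beta(\tau)=3hC^2\Big(1+\frac{2h}\tau\Big)^{2h},\qquad\nu(\tau)=\frac{\varepsilon_1^2}{8\beta(\tau)} .$$

Define $\tau_0=1$ and $\tau_{l+1}=\min\{\tau_l/2,\ \zeta^2\nu(\tau_l)^2/(h^2C^2)\}$.

Call a point *ambiguous at level $l$* if two of its items satisfy $\tau_{l+1}\le\omega_{ij}<\tau_l$. Each point is ambiguous at no more than $h^2$ levels. So at some level $l<\lceil8h^2C^2/\varepsilon_1^2\rceil$, the ambiguous points have weight at most $\varepsilon_1^2k/8$. Fix this level and discard these points. The numbers $\omega_{ij}$ keep their original values.

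Join two items by an edge if $\omega_{ij}\ge\tau_l$. This graph has degree at most $2h/\tau_l$. A connected set of at most $h$ items is the vertex set of a walk with at most $2h$ steps. Hence there are at most $\beta(\tau_l)k$ such sets.

The items containing $x$ induce a subgraph, whose components we call the *blocks* of $x$. For each connected set $Q$ of at most $h$ items, let $X_Q$ be the set of remaining points that have $Q$ as a block.

While some non-empty $X_Q$ has weight below $\nu=\nu(\tau_l)$, discard its points. Each $Q$ triggers this at most once, so the additional weight lost is at most $\varepsilon_1^2k/8$.

**Step 4: define the columns.** For each $X_Q$ that is still non-empty, add the unit column

$$\psi_Q(x)=\ell_x\mathbf 1[x\in X_Q]\big/\sqrt{\omega(X_Q)} .$$

There are at most $(C^2+\beta(\tau_l))k$ columns in all. The level $l$ is bounded in terms of $C$ and $\varepsilon_1$, which determines $C'$. Each row of $\Psi$ has at most $h$ non-zero entries, so Cauchy–Schwarz gives $\|\Psi\|_{\rm op}^2\le h$.

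Suppose that $Q\ne Q'$ and that $X_Q\cap X_{Q'}$ is non-empty. Then $Q$ and $Q'$ are distinct blocks of an unambiguous point. For any $i\in Q$ and $j\in Q'$, this gives $\omega(X_Q\cap X_{Q'})\le\omega_{ij}<\tau_{l+1}$. Therefore

$$\|\Psi^\top\Psi-I\|^2\le\frac{\tau_{l+1}}{\nu^2}\sum_{Q\ne Q'}\omega(X_Q\cap X_{Q'})\le\frac{\tau_{l+1}h^2C^2k}{\nu^2}\le\zeta^2k .$$

Finally, let $S''$ be $S'$ with the discarded rows set to zero. On points of weight below $1$,

$$S''_x=\sum_Q\ell_x\mathbf 1[x\in X_Q]\cdot\frac1h\sum_{i\in Q}d_i .$$

The other points have their own columns, so $\Pi S''=S''$. The discarded weight is at most $\varepsilon_1^2k/4$, so $\|S'-S''\|\le\varepsilon_1\sqrt k/2$. This proves the last bound in (3). ∎

**Lemma 5 (Energy retained).** Let $\|M\|_{\rm op}\le1$, and let $U_1,U_2$ contain the top $k$ left and right singular vectors of $M$. Put $b=\varepsilon_1\sqrt k$, and assume $\|M_k\|\ge20b$. For $i=1,2$, let $\Psi_i$ satisfy the first two bounds in (3), and let its column projection satisfy $\|U_i-\Pi_iU_i\|\le3b$. Define

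$$G=\Psi_1\Psi_1^\top M\Psi_2\Psi_2^\top,\qquad a=\|\Pi_1M\Pi_2\| .$$

Then $a\ge\|M_k\|-6b$, $\ \langle M,G\rangle\ge(a-b)^2$, and $\|G\|\le a+b$.

*Proof.* The first bound follows from

$$a\ge\|U_1^\top\Pi_1M\Pi_2U_2\|\ge\|U_1^\top MU_2\|-6b .$$

Let $\Sigma_i=\Psi_i^\top\Psi_i$. Take polar decompositions $\Psi_i=O_i\Sigma_i^{1/2}$ with $O_iO_i^\top=\Pi_i$, and put $M_0=O_1^\top MO_2$. Then $\|M_0\|=a$, $\|M_0\|_{\rm op}\le1$, and

$$\langle M,G\rangle=\|\Sigma_1^{1/2}M_0\Sigma_2^{1/2}\|^2,\qquad\|G\|\le\|\Sigma_1M_0\Sigma_2\| .$$

For $\alpha\in\{\tfrac12,1\}$ and $\lambda\ge0$, we have $|\lambda^\alpha-1|\le|\lambda-1|$. Hence

$$\|\Sigma_1^\alpha M_0\Sigma_2^\alpha-M_0\|\le h\|\Sigma_1-I\|+\|\Sigma_2-I\|\le b .$$

Since $a\ge b$, the other two bounds follow. ∎

### B.4 Proof of Theorem 1

Now $A$ is the normalized co-occurrence matrix. Let $E=\sum_{i\le k}\lambda_i^2$, so that $\rho^2k\le E\le k$. We need $F\in\mathcal F(K,s)$ with $\operatorname{gain}_A(FF^\top)\ge(1-\varepsilon)E$.

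The hypotheses give $K\ge CkK^\eta$ and $s\ge C^\eta$. By increasing $C$, we may therefore make $K/k$ and $s$ larger than any given constant.

Apply Proposition 1 to the top $k$ eigenvectors $V$, with $\varepsilon_1=\varepsilon\rho/20$ and $r=\lceil4/\eta\rceil+1$. Case (c) is already the conclusion.

**Case (b).** The numbers $g_j=\|A^j\Psi\|^2$ are non-increasing, with $g_1\le K$ and $g_r\ge8k$. Put $L=K^{\eta/4}$. Since $L^{r-1}\ge K$, some $1\le j<r$ has $g_j\le Lg_{j+1}$. Write $g=g_{j+1}\ge8k$.

The matrix $G=A^j\Psi\Psi^\top A^j$ is completely positive, with $\|G\|_{\rm op}\le1$ and trace $T\le Lg$. Since $0\preceq A\preceq I$,

$$\langle A,G\rangle=\operatorname{tr}(\Psi^\top A^{2j+1}\Psi)\ge g,\qquad\|G\|^2=\|\Psi^\top A^{2j}\Psi\|^2\le g_{2j}\le g .$$

Take $m=\lceil8L^2k\rceil$. Then $m\le2L^2g$, so $T(T+m)\le3L^3g^2$. For large $C$, we also have $m\le K$ and $s\ge L^4\ge48L^3$. Lemma 1 therefore applies with $u\ge g/2$. It gives gain at least

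$$\frac{g^2/4}{g+L^2g^2/m}=\frac1{4\,(1/g+L^2/m)}\ge k\ge E .$$

**Case (a).** Apply Lemma 4 to $S$, and put $b=\varepsilon_1\sqrt k\le\varepsilon\sqrt E/20$. Then $\|V-\Pi V\|\le2b$. So Lemma 5 applies with $M=A$ and $\Psi_1=\Psi_2=\Psi$.

The matrix $G=\Psi\Psi^\top A\Psi\Psi^\top$ is completely positive, because $A$ is and $\Psi\ge0$. It has $\|G\|_{\rm op}\le h^2$ and trace $T\le h^2C'k$.

Take $m=\lceil(h^2C'/\varepsilon_1)^2k\rceil$, so that $T^2/m\le b^2$. Both $T$ and $m$ are at most constant multiples of $k$. For large $C$, we therefore have $m\le K$ and $2\sqrt{T(T+mh^2)/s}\le b^2$. Lemmas 1 and 5 give $F\in\mathcal F(K,s)$ with

$$\sqrt{\operatorname{gain}_A(FF^\top)}\ge\frac{(a-b)^2-b^2}{a+2b}\ge a-4b\ge\sqrt E-10b\ge\Big(1-\frac\varepsilon2\Big)\sqrt E .$$

Squaring completes the proof. ∎

### B.5 Proof of Theorem 2

We use two-function hypercontractivity (Bonami, 1970; O'Donnell, 2014). For $\rho$-correlated uniform points $x,x^+$ of a Boolean cube and real functions $u,v$,

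$$\mathbb E\,u(x)v(x^+)\le\|u\|_{1+\rho}\|v\|_{1+\rho},$$

where the norms refer to the uniform probability measure. Since $1/(1+\rho)=\theta+(1-\theta)/2$, interpolation gives

$$\mathbb E\,u(x)v(x^+)\le(\|u\|_1\|v\|_1)^\theta(\|u\|_2\|v\|_2)^{1-\theta}.\tag{4}$$

Let $\Omega=\big(\mathbb E(f(x)^\top f(x^-))^2\big)^{1/2}$. For feature $j$, put $m_j=\|f_j\|_1^2$, $a_j=\|f_j\|_2^2$ and $\mu_j=\Pr[f_j>0]$. Then

$$\sum_jm_j=\mathbb E f(x)^\top f(x^-)\le\Omega,\qquad\sum_ja_j^2\le\Omega^2,\qquad\sum_j\mu_j\le s,\qquad m_j\le\mu_ja_j .$$

The equality uses non-negativity, and the last inequality is Cauchy–Schwarz.

Let $\max(0,2\theta-1)\le\alpha\le\theta$. The four numbers $\alpha$, $\frac{1-\alpha}2$, $\theta-\alpha$ and $\frac{1+\alpha}2-\theta$ are non-negative and sum to $1$. By (4) and Hölder's inequality,

$$\mathbb E f(x)^\top f(x^+)\le\sum_jm_j^\theta a_j^{1-\theta}\le\sum_jm_j^\alpha(a_j^2)^{\frac{1-\alpha}2}\mu_j^{\theta-\alpha}\le\Omega\,s^{\theta-\alpha}K^{\frac{1+\alpha}2-\theta}.$$

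Since $2\Omega z-\Omega^2\le z^2$ for all $z$,

$$-\mathcal L(f)\le s^{2(\theta-\alpha)}K^{1+\alpha-2\theta}.$$

Taking $\alpha=\theta$ gives the first bound. If $\rho\ge1/3$, then $\theta\le1/2$ and we may take $\alpha=0$. If $\rho\le1/3$, we may take $\alpha=2\theta-1$. ∎

### B.6 Proof of Theorem 3

In the bit-flip model, matching requires $-\mathcal L(f)\ge(1-\varepsilon)\rho^2k$. The three bounds of Theorem 2 then give the lower bounds in parts 1 and 2, and all of part 3. Here the exponent in part 2 is $w'=(1-2\theta\sigma)/(1-2\theta)$.

For the upper bounds, fix a small $\gamma>0$.

In part 1, take $K=\lceil k^{w+\gamma}\rceil$ and $s=\lfloor\sqrt K\rfloor$. If $\sigma>w/2$, then $s\le k^\sigma$ for small $\gamma$ and large $k$. The quantity $K(s/K)^{2\theta}$ has order $k^{1+\gamma(1-\theta)}$.

In part 2, take $K=\lceil k^{w'+\gamma}\rceil$ and $s=\lfloor k^\sigma\rfloor$. We have $w'\ge w\ge2\sigma$, so $s\le\sqrt K$. The quantity $K(s/K)^{2\theta}$ has order $k^{1+\gamma(1-2\theta)}$.

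In both cases, Theorem 1 applies for a sufficiently small $\eta$ and all large $k$. Let $\gamma\to0$. ∎

### B.7 Proof of Theorem 4

**Upper bound.** Normalize $\sigma_1(M)=1$, and put $\rho=1/\kappa$, so that $w=(\kappa+1)/2$. With $U_1,U_2$ as in Lemma 5, let

$$A=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad V=\frac1{\sqrt2}\begin{pmatrix}U_1\\U_2\end{pmatrix}.$$

The columns of $V$ are orthonormal eigenvectors of $A$ with eigenvalues at least $\rho$.

Choose $\eta'>0$ with $(1-\theta-\eta')(w+\eta)\ge1$. Take $K=\lfloor Ck^{w+\eta}\rfloor$ and $s=\lfloor\sqrt K\rfloor$. For large $C$, Proposition 1 applies with $\eta'$, $r=1$ and $\varepsilon_1=\varepsilon\rho/20$.

In case (b), put $G=\Psi\Psi^\top A$, whose gain is $\|A\Psi\|^2\ge8k$. In case (c), put $G=FF^\top$. Either way, $G$ has a non-negative factorization of inner dimension at most $K$. Its off-diagonal blocks satisfy

$$\operatorname{gain}_M(G_{12})+\operatorname{gain}_M(G_{21}^\top)\ge\operatorname{gain}_A(G)\ge2k .$$

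So one of these blocks has gain at least $k\ge\|M_k\|^2$.

In case (a), apply Lemma 4 separately to the two row blocks of $S$. With $b=\varepsilon_1\sqrt k$, this gives $\|U_i-\Pi_iU_i\|\le2\sqrt2\,b\le3b$. The matrix $G$ of Lemma 5 has a non-negative factorization of inner dimension at most $C'k\le K$. By (1), a positive multiple of $G$ has gain at least

$$\frac{(a-b)^4}{(a+b)^2}\ge(a-3b)^2\ge(\|M_k\|-9b)^2\ge(1-\varepsilon)\|M_k\|^2 .$$

In every case, the error bound follows from $\|M-WH\|^2=\|M\|^2-\operatorname{gain}_M(WH)$.

**Running time.** Proposition 1 makes a bounded number of updates. Each round tests (b) only for the cells it constructs, and runs Lemma 2 if these cells have small total weight. The random steps in Lemmas 3 and 4 succeed with probability at least $1/2$. The rounding step has expected gain at least $4k$, and its gain never exceeds $\|A\|^2\le N$. It therefore reaches $2k$ with probability at least $2k/N$. Each success can be checked directly, and all other steps take polynomial time.

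**Lower bound.** Let $M$ be the normalized co-occurrence matrix of the bit-flip model with $\rho=1/\kappa$. Write a non-negative factorization of inner dimension $K$ as

$$G_{xy}=\frac1N\sum_{j\le K}u_j(x)v_j(y),\qquad u_j,v_j\ge0 .$$

Non-negativity gives

$$\sum_j\|u_j\|_1\|v_j\|_1\le\|G\|,\qquad\sum_j\|u_j\|_2^2\|v_j\|_2^2\le\|G\|^2 .$$

By (4), Hölder's inequality and Cauchy–Schwarz,

$$\langle M,G\rangle\le\|G\|^\theta\big(\sqrt K\,\|G\|\big)^{1-\theta}.$$

Hence $\operatorname{gain}_M(G)\le K^{1-\theta}$. The required gain is $(1-\varepsilon)\|M_k\|^2\ge(1-\varepsilon)k/\kappa^2$, so $K\ge\big((1-\varepsilon)k/\kappa^2\big)^{(\kappa+1)/2}$. ∎
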